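# The penalty parameter of an Augmented Lagrangian method for convex quadratic programming with a random right-hand side

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bueno, Haeser and Santos proposed an augmented Lagrangian method for convex quadratic programming that penalizes the box and keeps the $m$ equations $Ax=b$ in the subproblems. We ask how large its penalty parameter becomes when $A$ and the objective are arbitrary and $b$ is uniform among the feasible right-hand sides. We scale the $n$ variables to the unit box, let $G$ bound the gradient there, and solve the subproblems exactly. With first-order updates from initial multipliers of norm at most $nG$, the penalty exceeds any $R\ge\rho_0$ with probability at most $72m\sqrt{nG\ln(2n)/R}$. For $n\ge2m$ this is optimal up to a factor $O(\sqrt{\log n})$. If the objective is separable with a generic linear term, and $\rho_0\ge G$, a second-order termination test returns the exact solution after $O(\log^2n)$ outer iterations in expectation. In this separable setting, and for $n\ge2m$, the penalty needed to identify the active set with zero multipliers has worst-case order $m^2n^2G$, while first-order updates need only $O(m^2nG\log n)$. None of these bounds depends on the entries of $A$.

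**Keywords:** Convex quadratic programming, Augmented Lagrangian, Penalty parameter, Active set identification, Average-case analysis

## 1 Introduction

In this paper we estimate the penalty parameter and the number of iterations of the method of Bueno, Haeser and Santos [3] for the problem

$$\text{Minimize } f(x)=\tfrac12x^TQx+c^Tx\quad\text{subject to } Ax=b,\quad x\in[0,1]^n. \tag{1}$$

Here $Q$ is symmetric positive semidefinite, and $A\in\mathbb R^{m\times n}$ has rank $m$, with $1\le m<n$. Any finite box can be brought to this form by scaling, and we apply the method after that scaling.

The finite convergence theory of [3] has two ingredients: the penalty parameter stays bounded, and the active set is eventually identified. They are obtained there under regularity and strict complementarity, and in the strictly convex case identification is partly assumed. No estimate is given for either. Later and related results are also expressed through constants of the instance. This is so for the penalty bounds of [2], the global linear rate of [6], the finite termination of [11], and the identification bounds of [7]. The recent exact algorithm of [5] for separable problems has a cost independent of $b$, $c$ and $Q$, but dependent on the encoding length of $A$.

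The method of [3] has two features that suggest a different question. Since the equations are never penalized, its primal iterates depend on $A$ and $b$ only through the affine set $\{Ax=b\}$. Since the box is bounded, the feasible right-hand sides form a compact set $Z=A[0,1]^n$, which carries a uniform distribution. We therefore ask: *for the worst matrix and the worst objective, what fraction of the feasible right-hand sides forces a large penalty parameter or a late identification?*

Let $G>0$ bound $\|\nabla f\|_\infty$ on the box, and let $\delta\le1/10$ be the fraction of right-hand sides that we are prepared to lose. With exact subproblem solutions and first-order updates from multipliers of norm at most $nG$, the penalty is never increased beyond $O(m^2nG\log n/\delta^2)$ (Theorem 1).

For diagonal $Q$ and generic $c$, an initial penalty of at least $G$ gives the exact solution after $O(\log n\,\log(n/\delta))$ outer iterations (Theorem 4). No lower bound on slacks or reduced costs is needed. If $Q$ is also positive definite, we obtain a polynomial bound on the number of Newton systems, in terms of $n$, $1/\delta$ and $G/\min_jQ_{jj}$.

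For $n\ge 2m$, the penalty bound is optimal up to the logarithm. With zero multipliers the corresponding threshold for identification is $\Theta(m^2n^2G/\delta^2)$ (Theorems 3 and 5). In the worst case, multipliers thus save a factor of almost $n$.

It is known that convex problems are generically nondegenerate [8], but genericity alone gives no estimates. Smoothed analysis gives estimates by perturbing $A$ [9]. The simplex analysis of [1] perturbs the right-hand side and the bounds, solves up to tolerances, and involves the scaling and width of the instance. Our distribution of $b$ is the one used by Swan [18] to count vertices of cube slices. It also appears in [10], which samples bases through the tiling of $Z$ by optimal bases due to Dyer and Frieze. Our Lemma 7 extends that kind of determinantal count to quadratic programs.

Lemma 3 adapts the sliding argument of elliptic theory [4, 16], with the paraboloid replaced by the log-sum-exp smoothing of the maximum [12]. The proof of Lemma 5 follows an idea of Ye [20].

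In Section 2 we state the method and bound its penalty parameter. Section 3 treats the subproblems, and Section 4 treats identification and finite convergence. Section 5 gives the lower bounds.

**Notation:** $\|\cdot\|$ is the Euclidean norm, $e$ is the vector of ones, $a_j$ is the $j$-th column of $A$, and $d=n-m$. For $\gamma\in(0,1/2)$ we put $Z_\gamma=A[\gamma,1-\gamma]^n$. Probabilities refer to $b$ uniform in $Z$, with all other data fixed. Constants in $O(\cdot)$ are absolute.

## 2 The Augmented Lagrangian method

Write the bounds as $g(x)=(-x,\;x-e)\le0$, with multipliers $\mu=(\mu_\ell,\mu_u)\in\mathbb R^{2n}_+$. The subproblem is

$$\text{Minimize } f(x)+\frac\rho2\left\|\max\{0,\;g(x)+\mu/\rho\}\right\|^2\quad\text{subject to } Ax=b. \tag{2}$$

Its objective is coercive, so it has a solution $x$ with a multiplier $\lambda$.

**Algorithm 1**

- **Step 0 (initialization):** Choose $\rho_0>0$ and $\mu^0\ge0$ with $\|\mu^0\|\le nG$. Set $k\leftarrow0$.
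- **Step 1 (solve subproblem):** Compute an exact primal-dual solution $(x^{k+1},\lambda^{k+1})$ of (2) for $(\rho_k,\mu^k)$.
- **Step 2 (update multipliers):** Set $\mu^{k+1}=\max\{0,\mu^k+\rho_kg(x^{k+1})\}$ and $V^{k+1}=(\mu^{k+1}-\mu^k)/\rho_k$.
- **Step 3 (second-order test, for diagonal $Q$ only):** Apply the test of Section 2.1, and stop if it succeeds.
- **Step 4 (update penalty):** If $k\ge1$ and $\|V^{k+1}\|_\infty>\frac12\|V^k\|_\infty$, set $\rho_{k+1}=10\rho_k$. Otherwise set $\rho_{k+1}=\rho_k$. Increase $k$ and go to Step 1.

Note that $V^{k+1}=\max\{g(x^{k+1}),-\mu^k/\rho_k\}$. So Step 4 is the penalty rule of [3, Section 2] applied to the $2n$ bounds. Without Step 3, Algorithm 1 is the first-order method of [3].

### 2.1 The second-order test

Let $Q=\operatorname{diag}(q)$ and $r_j(\lambda)=c_j+a_j^T\lambda$. A *pattern* is a vector $\sigma\in\{0,*,1\}^n$. Its equations are

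$$x_j=\sigma_j\ \text{ if }\sigma_j\in\{0,1\},\qquad q_jx_j+r_j(\lambda)=0\ \text{ if }\sigma_j=*. \tag{3}$$

The pattern $\sigma(\lambda)$ *predicted* by $\lambda$ has entry $0$ if $r_j(\lambda)>0$, entry $1$ if $r_j(\lambda)<-q_j$, and entry $*$ otherwise. Step 3 solves the linear system formed by $Ax=b$ and (3) for $\sigma(\lambda^{k+1})$. It succeeds if the solution is unique and is a KKT pair of (1).

This is the KKT system of the equality-constrained problem behind the second-order update of [3]. We make two changes. First, an unsuccessful step is discarded. Second, once $\|V^{k+1}\|_\infty<1/2$, our rule declares a lower bound active when $x_j<\mu_{\ell,j}/(\rho+q_j)$, whereas [3] uses $x_j\le\mu_{\ell,j}/\rho$.

The second change is needed for uniform estimates. Take $a_j=0$, $q_j=1$, $c_j=-\varepsilon$ and $\mu^0_{\ell,j}=1$. Then $\mu^{k+1}_{\ell,j}=\max\{0,\mu^k_{\ell,j}-\rho_k\varepsilon\}/(1+\rho_k)$. As $\varepsilon\downarrow0$, the rule of [3] declares this inactive bound active for arbitrarily many iterations.

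### 2.2 Size of the penalty parameter

In this subsection $Q$ need not be diagonal.

**Definition 1.** For $V\in\mathbb R^{2n}$, we call $(x,\lambda,\mu)$ a *$V$-KKT triple* if

$$Ax=b,\quad \nabla f(x)+A^T\lambda-\mu_\ell+\mu_u=0,\quad g(x)\le V,\quad \mu\ge0,\quad \mu^T(g(x)-V)=0.$$

Each $(x^k,\lambda^k,\mu^k)$ with $k\ge1$ is a $V^k$-KKT triple. We fix a $0$-KKT triple $(x^*,\lambda^*,\mu^*)$.

If $\|V\|_\infty\le v<1/2$, a $V$-KKT triple satisfies

$$-v\le x_j\le1+v,\qquad \mu_{\ell,j}>0\Rightarrow|x_j|\le v,\qquad \mu_{u,j}>0\Rightarrow|x_j-1|\le v. \tag{4}$$

In particular, $\mu_{\ell,j}\mu_{u,j}=0$.

The first lemma collects standard proximal point estimates [13].

**Lemma 1.** *A $V$-KKT triple and a $V'$-KKT triple satisfy $(\mu-\mu')^T(V-V')\le0$. Consequently,*

$$\|\mu^{k+1}-\mu^*\|^2+\rho_k^2\|V^{k+1}\|^2\le\|\mu^k-\mu^*\|^2\quad(k\ge0),\qquad \|V^{k+1}\|\le\|V^k\|\quad(k\ge1).$$

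*Proof.* Subtracting the stationarity equations and multiplying by $x-x'$ gives

$$(\mu-\mu')^T(g(x)-g(x'))=-(x-x')^TQ(x-x')\le0.$$

Complementarity gives $(\mu-\mu')^T\big((g(x)-V)-(g(x')-V')\big)\ge0$. These two inequalities prove the first claim. For the others, compare the triple $k+1$ with $(x^*,\lambda^*,\mu^*)$ and with the triple $k$, using $\mu^{k+1}-\mu^k=\rho_kV^{k+1}$. □

Let $p(b)$ be the optimal value of (1). It is convex, its oscillation on $Z$ is at most $nG$, and $-\lambda^*\in\partial p(b)$. It is also piecewise linear-quadratic [15, Chapter 11]. That is, $Z$ is a finite union of full-dimensional polytopes with disjoint interiors, on each of which $p$ is a convex quadratic.

**Lemma 2.** *We have $\mathbb P(Z_\gamma)=(1-2\gamma)^m$. If $b\in Z_\gamma$, then $\|\mu^*\|_1\le2nG/\gamma$.*

*Proof.* The set $Z_\gamma$ is homothetic to $Z$ with ratio $1-2\gamma$. For $b\in Z_\gamma$ and $\|h\|_\infty\le\gamma$ we have $-\lambda^{*T}Ah\le p(b+Ah)-p(b)\le nG$. Hence $\|A^T\lambda^*\|_1\le nG/\gamma$, and $\|\mu^*\|_1=\|\nabla f(x^*)+A^T\lambda^*\|_1\le nG+nG/\gamma$. □

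We next show that, at most right-hand sides, $p$ has little curvature with respect to the maximum norm. For $\gamma\in(0,1/4)$ define

$$t=\frac{4nG\ln(2n)}{\gamma^2}. \tag{5}$$

**Lemma 3.** *There is a compact set $C_\gamma\subset Z_\gamma$ with $\mathbb P(C_\gamma)\ge(1-4\gamma)^m$ such that $p$ is differentiable at every $b\in C_\gamma$ and*

$$p(b+Ah)\le p(b)+\nabla p(b)^TAh+\tfrac t2\|h\|_\infty^2\qquad\text{whenever }\|h\|_\infty\le\gamma. \tag{6}$$

*Proof.* Put $\Lambda=\ln(2n)$, $\theta=\gamma/(2\Lambda)$ and $\tau=nG/\Lambda$, so that $t=\tau/\theta^2$. Let

$$\psi(v)=\ln\sum_{j=1}^n\big(\exp(v_j/\theta)+\exp(-v_j/\theta)\big).$$

Then $\psi(0)=\Lambda$ and $\psi(v)>\|v\|_\infty/\theta$. The number $\theta^2h^T\nabla^2\psi(v)h$ is the variance of a random variable that takes each value $\pm h_j$ with positive probability. Therefore

$$0<h^T\nabla^2\psi(v)h\le\|h\|_\infty^2/\theta^2\qquad(h\ne0). \tag{7}$$

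In particular, $\nabla\psi$ is a diffeomorphism onto an open set.

For $y\in Z_{2\gamma}$, let $v$ maximize $p(y+Av)-\tau\psi(v)$ over $\|v\|_\infty\le2\gamma$. Let $C_\gamma$ be the compact set of all points $b=y+Av$ obtained in this way. Comparison with $v=0$ gives $\psi(v)\le2\Lambda$, so $\|v\|_\infty<\gamma$. Thus $b\in Z_\gamma$ and

$$p(b+Ah)-p(b)\le\tau\big(\psi(v+h)-\psi(v)\big)\qquad(\|h\|_\infty\le\gamma). \tag{8}$$

By (8), every subgradient $s$ of $p$ at $b$ satisfies $A^Ts=\tau\nabla\psi(v)$. Since $A^T$ is injective, $p$ is differentiable at $b$. Inequality (6) now follows from (7) and (8).

It remains to estimate the volume. Let $P$ be a piece on which $p$ equals a quadratic $p_P$ with Hessian $H\succeq0$. For $b\in C_\gamma\cap P$ we have $\nabla p(b)=\nabla p_P(b)$, and hence

$$y=T_P(b):=b-A(\nabla\psi)^{-1}\big(A^T\nabla p_P(b)/\tau\big).$$

The map $T_P$ is smooth near $C_\gamma\cap P$. Its derivative is $I-AS^{-1}A^TH$, where $S=\tau\nabla^2\psi(v)$.

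If $b\in C_\gamma\cap\operatorname{int}P$, then (8) gives $0\preceq A^THA\preceq S$. The nonzero eigenvalues of $AS^{-1}A^TH$ are those of $S^{-1}A^THA$, so they lie in $(0,1]$. Hence the Jacobian determinant of $T_P$ lies in $[0,1]$ at such points. The boundary of $P$ is a null set, so $\operatorname{vol}T_P(C_\gamma\cap P)\le\operatorname{vol}(C_\gamma\cap P)$. These images cover $Z_{2\gamma}$, and summing over $P$ gives $\operatorname{vol}C_\gamma\ge\operatorname{vol}Z_{2\gamma}$. □

Inequality (6) concerns changes of $b$, whereas the method moves the bounds. The next lemma passes from one to the other.

**Lemma 4.** *If $b\in C_\gamma$, every $V$-KKT triple with $\|V\|_\infty\le\gamma/2$ satisfies $\|\mu-\mu^*\|_1\le4t\|V\|_\infty$.*

*Proof.* Take any $v>0$ with $\|V\|_\infty\le v\le\gamma/2$. Put $\nu=\mu_u-\mu_\ell$ and $\nu^*=\mu_u^*-\mu_\ell^*$. By (4), $\|\mu-\mu^*\|_1=\|\nu-\nu^*\|_1$.

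Let $z_j=0$ if $\mu_{\ell,j}>0$, let $z_j=1$ if $\mu_{u,j}>0$, and let $z_j$ be the projection of $x_j$ onto $[0,1]$ otherwise. Then $\|z-x\|_\infty\le v$, and $\nu$ is normal to the box at $z$. Define

$$D=\|A^T(\lambda-\lambda^*)\|_1,\qquad E=\sqrt{t\,(x-x^*)^TQ(x-x^*)}.$$

If $\|s\|_\infty\le1$, then $s$ is a difference of two points of the box. So $\|Qs\|_\infty\le2G$ and $s^TQs\le2nG\le t$. By the Cauchy–Schwarz inequality, $\|Q(x-x^*)\|_1\le E$. Stationarity then gives

$$\|\nu-\nu^*\|_1\le D+E. \tag{9}$$

For any $w$ in the box, convexity and the normality of $\nu$ and $\nu^*$ give

$$f(w)\ge f(x)-\lambda^T(Aw-b)-\nu^T(z-x),\qquad f(x)\ge p(b)+\nu^{*T}(z-x)+\frac{E^2}{2t}.$$

Choose $w$ optimal for the right-hand side $b+Ah$. Using (6), (9) and $\nabla p(b)=-\lambda^*$, we get

$$(\lambda^*-\lambda)^TAh-\frac t2\|h\|_\infty^2+\frac{E^2}{2t}\le(D+E)v\qquad(\|h\|_\infty\le\gamma).$$

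Take $h=2v\operatorname{sign}\big(A^T(\lambda^*-\lambda)\big)$ and use $E^2/(2t)\ge2Ev-2tv^2$. This yields $D+E\le4tv$. Finally, let $v$ decrease to $\|V\|_\infty$. □

**Theorem 1.** *For every $A$, every $Q\succeq0$, every $c$ and every $R\ge\rho_0$, Algorithm 1, with or without Step 3, satisfies*

$$\mathbb P\Big(\sup_k\rho_k>R\Big)\le72\,m\sqrt{\frac{nG\ln(2n)}{R}}.$$

*More precisely, if $b\in C_\gamma$, the penalty is never increased at an iteration with $\rho_k\ge8t$.*

*Proof.* Let $b\in C_\gamma$. By Lemmas 1 and 2,

$$\|\mu^k-\mu^*\|\le\|\mu^0-\mu^*\|\le3nG/\gamma\le t\gamma. \tag{10}$$

For $k\ge1$ it follows that $\|\mu^k-\mu^*\|\le4t\|V^k\|_\infty$. Indeed, this is Lemma 4 if $\|V^k\|_\infty\le\gamma/2$, and it follows from (10) otherwise. By Lemma 1,

$$\|V^{k+1}\|_\infty\le\frac{\|\mu^k-\mu^*\|}{\rho_k}\le\frac{4t}{\rho_k}\|V^k\|_\infty.$$

So Step 4 leaves $\rho_k$ unchanged when $\rho_k\ge8t$, and $\sup_k\rho_k\le\max\{\rho_0,80t\}$.

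Now take $\gamma=\sqrt{320\,nG\ln(2n)/R}$, so that $80t=R$. If $\gamma\ge1/4$, the claimed bound exceeds one. Otherwise, Lemma 3 bounds the probability by $4m\gamma$, and $4\sqrt{320}<72$. □

## 3 Solving the subproblem

Assume here that $Q=\operatorname{diag}(q)$ with $q_{\min}=\min_jq_j>0$. Write the objective of (2) as $F(x)=f(x)+\frac\rho2\sum_i\max\{0,\tilde g_i(x)\}^2$, where $\tilde g=g+\mu/\rho$.

At a point $x$ with $Ax=b$, Newton's method takes $I=\{i:\tilde g_i(x)\ge0\}$ and computes the minimizer $z$ of $F_I=f+\frac\rho2\sum_{i\in I}\tilde g_i^2$ subject to $Az=b$. It then minimizes $F$ exactly on the line through $x$ and $z$. This is Algorithm 2 of [3] without its numerical safeguards.

Finite termination of such methods is classical [17]. We need a count that does not involve $A$. All the Hessians lie between $q_{\min}I$ and $\bar qI$, where $\bar q=2G+2\rho$. Put $\kappa=\bar q/q_{\min}$.

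**Lemma 5.** *From any point with $Ax=b$, Newton's method with exact line search solves (2) exactly in $O(n\kappa^2\log(n\kappa))$ iterations.*

*Proof.* Let $\bar x$ be the solution, let $x^l$ be the iterates, and put $\Delta_l=F(x^l)-F(\bar x)$. Let $s$ and $H$ be the gradient and the Hessian at $x^l$, restricted to $\ker A$. The step length $1/\kappa$ decreases $F$ by at least

$$\frac{s^TH^{-1}s}{2\kappa}\ge\frac{\|s\|^2}{2\kappa\bar q}\ge\frac{\Delta_l}{\kappa^2}.$$

Thus $\Delta_{l+1}\le(1-\kappa^{-2})\Delta_l$.

Call $i$ *wrong* at iteration $l$ if either $i\in I$ and $\tilde g_i(\bar x)<0$, or $i\notin I$ and $\tilde g_i(\bar x)>0$. Let $\omega_l$ be the largest value of $|\tilde g_i(\bar x)|$ over the wrong indices, with $\omega_l=0$ if there are none. Then $\omega_l\le\|x^l-\bar x\|$.

Moreover, $\|\nabla F_I(\bar x)-\nabla F(\bar x)\|\le2\rho\sqrt n\,\omega_l$, so the Newton point satisfies $\|z-\bar x\|\le\sqrt n\,\kappa\,\omega_l$. Hence $\Delta_{l+1}\le\frac12\bar q\,n\kappa^2\omega_l^2$, and

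$$\|x^{l+1+N}-\bar x\|^2\le n\kappa^3(1-\kappa^{-2})^N\omega_l^2\qquad(N\ge0).$$

If $\omega_l=0$, then $x^{l+1}=\bar x$. Otherwise, the index attaining $\omega_l$ is not wrong at any iteration $l+1+N$ with $N>\kappa^2\ln(n\kappa^3)$. There are only $2n$ indices. □

## 4 Finite convergence

From now on $Q=\operatorname{diag}(q)$ with $q\ge0$, which includes linear programming.

**Assumption 1.** For every $\lambda$, the columns $a_j$ with $r_j(\lambda)\in\{0,-q_j\}$ are linearly independent.

A violation yields a minimal dependency $\sum_j y_ja_j=0$ for which $y^Tc=\sum_jy_jr_j(\lambda)$ takes one of finitely many values. So Assumption 1 holds for all $c$ outside finitely many hyperplanes. Our estimates do not involve the distance from $c$ to these hyperplanes.

Let $\Gamma_j$ be the polygonal line

$$\{(0,r):r\ge0\}\ \cup\ \{(\xi,-q_j\xi):0\le\xi\le1\}\ \cup\ \{(1,r):r\le-q_j\}.$$

Its *corners* are $(0,0)$ and $(1,-q_j)$. Let $M$ be the set of pairs $(x,\lambda)$ with $(x_j,r_j(\lambda))\in\Gamma_j$ for all $j$. The KKT pairs of (1) are exactly the points of $M$ with $Ax=b$.

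Let $W\subset M$ be the set where some coordinate is at a corner. Let $M_\sigma\subset M$ be the polyhedron where (3) holds. Put $R_\sigma=\{Ax:(x,\lambda)\in M_\sigma\}$, and call $\sigma$ *regular* if $R_\sigma$ has nonempty interior. The regular sets $R_\sigma$ cover $Z$ up to a null set.

**Lemma 6.** *Under Assumption 1, $\dim W\le m-1$. If $\sigma$ is regular, then:*

1. *the system formed by (3) and $Ax=b$ is nonsingular;*
2. *every boundary point of $R_\sigma$ equals $Ax$ for some $(x,\lambda)\in W$;*
3. *each $b\in\operatorname{int}R_\sigma$ has exactly one KKT pair, which lies outside $W$ and satisfies $\sigma(\lambda)=\sigma$.*

*In particular, the interiors of the sets $R_\sigma$ are disjoint.*

*Proof.* Split $M$ into finitely many relatively open polyhedra, according to the corner or open edge of $\Gamma_j$ that contains each coordinate. On one of them, let $I$ index the coordinates at corners. Let $I_0$ index those in an open middle edge with $q_j=0$.

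By Assumption 1, $\lambda$ satisfies $|I|+|I_0|$ independent equations. The point $x$ is determined by $\lambda$ and $x_{I_0}$. So this polyhedron has dimension at most $m-|I|$.

Let $\sigma$ be regular. Then $M_\sigma$ has dimension $m$ and contains a point outside $W$. Near any such point, $M$ coincides with the solution set of (3). That set is therefore the affine hull of $M_\sigma$, and $(x,\lambda)\mapsto Ax$ maps it bijectively onto $\mathbb R^m$. This proves the first claim.

The relative boundary of $M_\sigma$ is $M_\sigma\cap W$, which proves the second claim. For $b\in\operatorname{int}R_\sigma$, the KKT pair in $M_\sigma$ lies outside $W$ and is isolated in the convex set of all KKT pairs for $b$. It is therefore unique. Since no coordinate is at a corner, $\sigma(\lambda)=\sigma$. □

We use the formula $\operatorname{vol}Z=\sum_B|\det A_B|$, where $B$ ranges over the $m$-element sets of columns [19]. Define

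$$\pi_i=\frac{1}{\operatorname{vol}Z}\sum_{B\ni i}|\det A_B|,\qquad\text{so that}\qquad\sum_{i=1}^n\pi_i=m.$$

Invertible row operations on $(A,b)$ do not change these numbers, the patterns, or any probability.

**Lemma 7.** *Suppose that Assumption 1 holds and that $a_i$ is the last unit vector. Let $\bar R_\sigma$ be the projection of $R_\sigma$ onto the first $m-1$ coordinates. Then*

$$\sum_{\sigma\ \mathrm{regular}}\operatorname{vol}\bar R_\sigma\le(2d+1)\,\pi_i\operatorname{vol}Z.$$

*Proof.* Let $\bar A$ consist of the first $m-1$ rows of $A$. For $i\notin J$ and $|J|=m-1$, we have $|\det\bar A_J|=|\det A_{J\cup\{i\}}|$. Hence the projection $\bar Z$ of $Z$ has volume $\pi_i\operatorname{vol}Z$. (When $m=1$, volume in $\mathbb R^0$ is counting measure.)

For $\bar b\in\bar Z$, let $N(\bar b)$ be the number of sets $\operatorname{int}R_\sigma$ met by the vertical line through $\bar b$. Almost everywhere, $N(\bar b)\ge1$. The intersections are disjoint bounded intervals, so they have at least $N(\bar b)+1$ distinct endpoints. By Lemma 6,

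$$\sum_\sigma\operatorname{vol}\bar R_\sigma+\pi_i\operatorname{vol}Z\le\int\#\{(x,\lambda)\in W:\bar Ax=\bar b\}\,d\bar b. \tag{11}$$

Only the $(m-1)$-dimensional polyhedra in the decomposition of $W$ contribute to the integral. Parametrize one of them affinely, with $x=x^0+X\xi$. The Cauchy–Binet formula gives $|\det(\bar AX)|\le\sum_J|\det\bar A_J|\,|\det X_J|$, where $X_J$ consists of the rows in $J$. Change variables on each polyhedron and sum. The integral in (11) is then at most

$$\sum_{|J|=m-1}|\det\bar A_J|\int_{(0,1)^J}\#\{(x,\lambda)\in W:x_J=\zeta\}\,d\zeta. \tag{12}$$

Fix $J$ with $\det\bar A_J\ne0$. A point counted in (12) has $r_j(\lambda)=-q_j\zeta_j$ for $j\in J$. We claim that, for almost every $\zeta$ and every such $\lambda$, the columns indexed by

$$J\cup\{j:r_j(\lambda)\in\{0,-q_j\}\} \tag{13}$$

are independent.

Indeed, a minimal dependency $y$ among them gives $y^Tc=\sum_jy_jr_j(\lambda)$. If $y_jq_j\ne0$ for some $j\in J$, this equation confines $\zeta$ to one of finitely many hyperplanes. Otherwise $r_j(\lambda)\in\{0,-q_j\}$ on the whole support of $y$, contrary to Assumption 1. This proves the claim.

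Since $|J|=m-1$, the set (13) contains exactly one index $j\notin J$ at a point counted in (12), namely the coordinate at a corner. The choice of $j$ and of its corner determines $\lambda$. It also determines $x$, because no other index outside $J$ has $q_l=r_l(\lambda)=0$. There are $2(d+1)$ such choices. So (12) is at most $2(d+1)\pi_i\operatorname{vol}Z$, and (11) completes the proof. □

**Definition 2.** The right-hand side $b$ is *$\eta$-stable* if $b+A[-\eta,\eta]^n\subset\operatorname{int}R_\sigma$ for some $\sigma$. We call $\sigma$ its *optimal pattern*.

Such a right-hand side exists only if $\eta<1/2$.

**Theorem 2.** *Let $Q$ be diagonal and let Assumption 1 hold. For every $\eta>0$,*

$$\mathbb P(b\text{ is not }\eta\text{-stable})\le2m(2d+1)\,\eta.$$

*If $b$ is $\eta$-stable, then every $V$-KKT triple with $\|V\|_\infty\le\eta$ predicts the optimal pattern.*

*Proof.* For regular $\sigma$, put $K_0=\operatorname{int}R_\sigma$ and $K_i=\{b:b+[-\eta,\eta]a_i\subset K_{i-1}\}$. These sets are convex, and $K_n$ is the set of $\eta$-stable points with pattern $\sigma$.

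If $a_i=0$, then $K_i=K_{i-1}$. Otherwise use the coordinates of Lemma 7. Each vertical line meets $K_{i-1}\setminus K_i$ in length at most $2\eta$, so this set has volume at most $2\eta\operatorname{vol}\bar R_\sigma$. Summed over $\sigma$, its probability is at most $2\eta(2d+1)\pi_i$. Summing over $i$ proves the estimate.

For the second claim, write $r_j=r_j(\lambda)$. If $q_j>0$, let $z_j$ be the projection of $-r_j/q_j$ onto $[0,1]$. If $q_j=0$, let $z_j$ be $0$, $1$, or the projection of $x_j$, according as $r_j$ is positive, negative, or zero. Then $(z,\lambda)\in M$.

We check that $|z_j-x_j|\le\eta$, using (4) and the equation $q_jx_j+r_j=\mu_{\ell,j}-\mu_{u,j}$. If both multipliers vanish, $z_j$ is the projection of $x_j$. If $\mu_{\ell,j}>0$, then $|x_j|\le\eta$ and $-r_j<q_jx_j$, so $0\le z_j\le\max\{x_j,0\}$. The case $\mu_{u,j}>0$ is symmetric.

Thus $(z,\lambda)$ is a KKT pair for the right-hand side $Az=b+A(z-x)\in\operatorname{int}R_\sigma$. Lemma 6 gives $\sigma(\lambda)=\sigma$. □

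The perturbation $V$ in Theorem 2 may depend on $b$. This allows us to treat any safeguarded multiplier rule, including the hybrid rule of [3].

**Theorem 3.** *Let $Q$ be diagonal, let Assumption 1 hold, and fix $\rho>0$ and $\bar\mu\ge0$. Outside a set of right-hand sides of probability at most*

$$10\,m\sqrt{\frac{n\,d\,G}{\rho}}+\frac{6\,m\,d\,\bar\mu}{\rho},$$

*the exact solution of every subproblem (2) with penalty at least $\rho$ and $\|\mu\|\le\bar\mu$ predicts the optimal pattern.*

*Proof.* Put $\gamma=\sqrt{2nG(2d+1)/\rho}$ and $\eta=(\bar\mu+2nG/\gamma)/\rho$. We may assume $\gamma<1/2$, since otherwise the bound exceeds one.

For $b\in Z_\gamma$, Lemmas 1 and 2 show that each such solution gives a $V$-KKT triple with $\|V\|\le\|\mu-\mu^*\|/\rho\le\eta$. By Theorem 2, the exceptional probability is at most

$$2m\gamma+2m(2d+1)\eta=4m\gamma+2m(2d+1)\bar\mu/\rho.$$

Now use $2d+1\le3d$. □

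With first-order updates, the residual falls below the stability radius before the penalty becomes this large.

**Theorem 4.** *Let $Q$ be diagonal, let Assumption 1 hold, and let $\rho_0\ge G$ and $0<\delta\le1/2$. With probability at least $1-\delta$, Algorithm 1 stops at the exact solution after $O(\log n\,\log(n/\delta))$ iterations, and*

$$\max_k\rho_k\le\max\big\{\rho_0,\;O(m^2nG\log n/\delta^2)\big\}.$$

*The expected number of iterations is $O(\log^2n)$. If moreover $q_{\min}>0$, $\rho_0=G$ and the subproblems are solved as in Section 3, then on the same event the total number of linear systems is polynomial in $n$, $G/q_{\min}$ and $1/\delta$.*

*Proof.* Take $\gamma=\delta/(8m)$ and $\eta=\delta/(4m(2d+1))$. By Lemma 3 and Theorem 2, with probability at least $1-\delta$ the point $b$ lies in $C_\gamma$ and is $\eta$-stable.

Theorem 1 gives the bound on $\rho_k$. It also shows that the number $J$ of penalty increases is at most $\lceil\log_{10}(8t/G)\rceil=O(\log(n/\delta))$.

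By Lemma 1 and (10), $\|V^1\|_\infty\le3n/\gamma$. A later iteration that keeps the penalty at least halves $\|V\|_\infty$. One that increases the penalty multiplies $\|V\|_\infty$ by at most $\sqrt{2n}$, because $\|V\|$ does not increase. Hence

$$\|V^{k+1}\|_\infty\le\frac{3n}{\gamma}\,(2n)^{J/2}\,2^{J-k}.$$

This is at most $\eta$ for some $k=O(\log n\,\log(n/\delta))$. By Theorem 2 and Lemma 6, Step 3 has then succeeded.

Integrating this tail bound gives the expectation. The last claim follows from Lemma 5 with $\kappa=O\big(m^2nG\log n/(q_{\min}\delta^2)\big)$. □

## 5 Lower bounds

One family of linear programs shows that Theorems 1 and 3 are nearly sharp.

**Theorem 5.** *Let $m,d\ge1$ and $n=m+d$.*

1. *For every $R\ge m^2d$, there are a linear program with $G=1$ satisfying Assumption 1 and an admissible $\mu^0$ such that, for every $\rho_0$, Algorithm 1 satisfies*
$$\mathbb P\Big(\sup_k\rho_k>R\Big)\ge\frac m{10}\sqrt{\frac dR}.$$
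2. *For every $\rho\ge m^2d^2$, there is such a linear program for which subproblem (2) with $\mu=0$ predicts a wrong pattern with probability at least $md/(6\sqrt\rho)$.*

*Proof.* Choose $1/2\le c_1<\dots<c_d=1$ and $\varepsilon>0$, and consider

$$\text{Minimize }\sum_{j=1}^dc_jw_j\quad\text{subject to } x+\varepsilon\Big(\sum_{j=1}^dw_j\Big)e=b,\quad x\in[0,1]^m,\quad w\in[0,1]^d.$$

Assumption 1 holds because the $c_j$ are distinct and nonzero. With $a=d\varepsilon$ we have $\operatorname{vol}Z=1+ma$.

Let $\mathcal E$ be the event that some $b_i$ equals $1+\beta$ with $0<\beta<a$ and $\beta/\varepsilon\notin\mathbb Z$, while all other coordinates lie in $(a,1)$. If $ma\le1/2$, then

$$\mathbb P(\mathcal E)=\frac{ma(1-a)^{m-1}}{1+ma}\ge\frac{ma}3.$$

On $\mathcal E$, put $j=\lceil\beta/\varepsilon\rceil$. The solution has $x_i=1$, $w_l=1$ for $l<j$, and $w_l=0$ for $l>j$. The remaining $m$ variables lie strictly between their bounds. The multiplier has $\lambda_i^*=-c_j/\varepsilon$ and $\lambda^*_l=0$ for $l\ne i$.

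This pair lies outside $W$, and $b$ is $\eta$-stable for some $\eta>0$. So Step 3 can succeed only with the optimal pattern. Any $\lambda$ that predicts this pattern equals $\lambda^*$, since the $m$ free columns determine it. By stationarity, the updated multiplier of the bound $x_i\le1$ is then at least $1/(2\varepsilon)$.

*First claim.* Take $\varepsilon=(10dR)^{-1/2}$, so that $ma<1/2$. Let $\mu^0$ equal $c_l$ on each bound $w_l\ge0$, and zero elsewhere.

On $\mathcal E$, the point $(x,w)=(b,0)$ with $\lambda=0$ and $\mu^0$ is a $V^0$-KKT triple, where the only nonzero entry of $V^0$ is $\beta$, on the bound $x_i\le1$. Lemma 1 gives $\|V^k\|\le a$ for all $k$.

Suppose that $\rho_k\le R$ for all $k$. Then either the algorithm stops or $V^k\to0$. In both cases the optimal pattern is predicted at some iteration.

Consider the iterations that use one value of the penalty. All of them halve $\|V\|_\infty$, except possibly the last one and iteration $0$. So their values $\|V^{k+1}\|_\infty$ sum to at most $3a$. The distinct penalties sum to at most $10R/9$. Hence the multiplier of $x_i\le1$ never exceeds

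$$\tfrac{10}3\,aR=\frac1{3\varepsilon}<\frac1{2\varepsilon},$$

a contradiction. The claim follows from $ma/3\ge\frac m{10}\sqrt{d/R}$.

*Second claim.* Take $\varepsilon=1/(2\sqrt\rho)$, so that $ma\le1/2$. Suppose that $b\in\mathcal E$ and that the prediction is correct. Then $\lambda=\lambda^*$, and stationarity in (2) gives

$$x_i=1+\frac{c_j}{\varepsilon\rho}\ge1+2\varepsilon,\qquad w_l\ge1\ \ (l<j),\qquad w_j\ge0,\qquad w_l\ge-\frac1{2\rho}\ \ (l>j).$$

Since $\rho\ge d$, we obtain $b_i\ge1+2\varepsilon+\varepsilon(j-3/2)>1+\beta$, a contradiction. So the prediction is wrong throughout $\mathcal E$, whose probability is at least $md/(6\sqrt\rho)$. □

## 6 Conclusions

In this paper we measured the set of feasible right-hand sides on which the box-penalizing method of [3] needs a large penalty or identifies the active set late. Take $n\ge2m$, $G=1$, $\rho_0=1$, a failure probability $\delta\le1/10$, and the worst separable data satisfying Assumption 1. With first-order updates, the penalty reaches a level between $\Omega(m^2n/\delta^2)$ and $O(m^2n\log n/\delta^2)$. With zero multipliers, identification requires $\Theta(m^2n^2/\delta^2)$. The upper bound for first-order updates holds for every convex quadratic objective.

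The uniform distribution measures a fraction of all feasible right-hand sides, and says nothing about a particular one, such as that of a NETLIB instance. A density at most $K$ times the uniform one multiplies our upper bounds on probabilities by at most $K$.

Three questions remain open. The first is whether the logarithm in Theorem 1 can be removed. The second is what replaces Theorem 2 for nonseparable objectives. The third is whether the number of Newton systems admits a polynomial bound of the same kind for linear programs, where Lemma 5 does not apply.
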